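\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\GG}{\mathbb G}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Linear-Quadratic Risk-Sensitive Mean-Field Type Control under Partial Observation:\\ Minimax Bounds and NP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider partially observed linear-quadratic control of mean-field type with a risk-averse exponential cost, on a finite horizon on which the mean-field free Riccati equations are solvable. We show that the least cost of producing a prescribed mean is a maximum over time of explicit quadratic forms, up to an error of linear growth. We deduce a criterion for finiteness of the value. We also deduce that computing the value is (weakly) NP-hard, already for a scalar state with piecewise constant coefficients. In a symmetric model with constant coefficients, we give conditions under which optimal controls exist but are neither unique nor affine.
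\end{abstract}

\section{Introduction}

Linear-quadratic (LQ) control remains solvable by Riccati equations under several generalizations. This is so when the cost is exponentiated before taking the expectation \cite{Jac}, even if the state is only partially observed \cite{Whittle,BvS}. It is also so for risk-neutral problems of mean-field type, where the mean of the state enters the data, under complete \cite{Yong,Sun} or partial observation \cite{TM}.

Risk-sensitivity and mean-field coupling are combined in the stochastic maximum principle (SMP) of Djehiche, Tembine and Tempone \cite{DTT}. Djehiche and Tembine \cite{DT} extended it to partial observation; see also \cite{ML}. The SMP of \cite{DT} is illustrated on a scalar LQ model whose cost contains a term $\mu E[x(T)]$. Riccati equations are obtained there for $\mu=0$, and the case $\mu\ne0$ is said to be similar. Under complete observation, formulas for $\mu\neq0$ are proposed in \cite{DTT}, based on a linear ansatz for one of the adjoint processes. Bensoussan {\it et al.} \cite{BDTY} derive optimality equations for an augmented state and a formal approximation for small $\mu$.

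The purpose of this paper is to answer the following question. {\it When the exponential cost, the mean field and partial observation are all present, can the LQ problem still be solved by Riccati equations? If not, what replaces them?} The difficulty is visible in the adjoint equation of \cite{DT}. The mean is computed under the physical measure, whereas the cost is governed by a tilted measure $\PP^\theta$. A controller can therefore move the mean along typical observation paths, and give this up along the paths that carry the cost.

We assume that the controller is risk averse and that the mean-field free Riccati equations are solvable. Our results are as follows.
\begin{itemize}
\item In any dimension, the least cost among controls with mean $\bar u$ equals $\max_t\Gamma_t(\bar u)$, up to an explicit error of linear growth (Theorem \ref{main}). Here the $\Gamma_t$ are explicit quadratic forms. A deterministic minimax problem thus gives the value to leading order, and a criterion for its finiteness (Corollary \ref{cor}).
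\item Computing the value is NP-hard for a scalar state with piecewise constant coefficients, even under the standard definiteness conditions of the risk-neutral theory (Theorem \ref{hard}). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time procedure, of Riccati type or otherwise, solves the problem. The hardness is in the weak sense, that is, for data written in binary.
\item For zero initial state, the cost of a small mean is given by another quadratic form, which involves the $\chi^2$-divergence between the two measures on the observation filtration (Theorem \ref{local}). For a symmetric variance cost with constant coefficients, the mismatch between the small and large regimes can break the symmetry (Proposition \ref{example}).
\end{itemize}

To the best of our knowledge these results are new. The representation of the cost in Lemma \ref{rep} is the classical computation of \cite{Whittle,BvS}, and the lower bounds use the standard duality between free energy and entropy \cite{DMR}. The trial control in Theorem \ref{local}, which is inversely proportional to the density of $\PP^\theta$, appears in \cite{DTT,BDTY}. The maximum over time resembles Arveson's distance formula \cite{Arv}, in keeping with the link between exponential costs and $H^\infty$ control \cite{GD}; our proofs use neither. Steering a fully observed diffusion to a given law under an exponential cost is studied in \cite{Beh}. The hardness results of \cite{PT,BT} come from decentralization or from constraints on the controller, both absent here. The symmetry breaking in the mean-field game of \cite{RG} comes from a terminal cost with two wells, whereas our costs are quadratic.

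The paper is organized as follows. Section \ref{sec:statement} describes the model and states the results, which are proved in Section \ref{sec:proof}. In Section \ref{sec:example} we apply them to the example of \cite{DT} and to a variance cost.

\section{Statement of the problem}\label{sec:statement}

Fix $T>0$ and $\theta>0$. Let $W$ and $\widetilde W$ be independent Brownian motions on $(\Omega,\mathcal F,\PP)$. All dimensions are finite and arbitrary. The coefficients are bounded measurable matrix functions of time, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to $L^2(0,T)$.

\medskip
$(i)$ The state $x$ and the observation $Y$ satisfy
\begin{equation}\label{state}
dx=(ax+bu)\,dt+\sigma\,dW+\alpha\,d\widetilde W,\qquad dY=\beta x\,dt+d\widetilde W,
\end{equation}
with $x_0$ deterministic and $Y_0=0$. We set $c:=a-\alpha\beta$.

\medskip
$(ii)$ Let $\GG=(\cG_t)$ be the completed filtration of the observation obtained for $u=0$, $x_0=0$. This is the observation from which the known effect of $x_0$ and of past controls has been subtracted (cf. \cite{Ben}). The set $\cU$ of admissible controls consists of the $\GG$-progressive processes with $E\|u\|^2<\infty$. A control is {\it affine} if each $u_t$ is a constant plus an element of the Gaussian space generated by this observation.

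\medskip
$(iii)$ Write $m_t:=E[x_t]$ and
\begin{align*}
\Psi(u)&:=\frac12\int_0^T(|u|^2+x^\top Qx)\,dt+\frac12x_T^\top Hx_T,\\
G(m)&:=\frac12\int_0^Tm^\top\bar Qm\,dt+\frac12m_T^\top\bar Hm_T+\mu\cdot m_T,
\end{align*}
where $Q,H,\bar Q,\bar H$ are symmetric and $Q,H\ge0$. The cost and the value are
\begin{equation}\label{cost}
J(u):=\frac1\theta\log Ee^{\theta(\Psi(u)+G(m))}=\cR(u)+G(m),\qquad V:=\inf_{u\in\cU}J(u),
\end{equation}
where $\cR(u):=\theta^{-1}\log Ee^{\theta\Psi(u)}$. The standard definiteness condition of the risk-neutral theory \cite{Yong} is
\begin{equation}\label{standard}
Q+\bar Q\ge0,\qquad H+\bar H\ge0.
\end{equation}
We impose it only where stated.

\medskip
The Kalman filter $\hat x_t=E[x_t|\cG_t]$ satisfies
\begin{equation}\label{kalman}
d\hat x=(a\hat x+bu)\,dt+(\alpha+\Pi\beta^\top)\,d\nu,\qquad d\nu:=dY-\beta\hat x\,dt,
\end{equation}
where $\dot\Pi=c\Pi+\Pi c^\top+\sigma\sigma^\top-\Pi\beta^\top\beta\Pi$ and $\Pi_0=0$. The innovation $\nu$ does not depend on $(x_0,u)$. It is a Brownian motion which generates $\GG$.

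The Riccati equations of the mean-field free problem are
\begin{equation}\label{riccati}
\left\{\begin{aligned}
\dot\Sigma&=c\Sigma+\Sigma c^\top+\sigma\sigma^\top-\Sigma(\beta^\top\beta-\theta Q)\Sigma,&\Sigma_0&=0,\\
-\dot S&=A^\top S+SA+Q-S(bb^\top-\theta KK^\top)S,&S_T&=H(\Id-\theta\Sigma_TH)^{-1},
\end{aligned}\right.
\end{equation}
where $A:=a+\theta\Sigma Q$ and $K:=\alpha+\Sigma\beta^\top$. We make the usual assumption, which holds for small $\theta$.

\begin{condition}\label{A}
The solution $\Sigma$ exists on $[0,T]$, the eigenvalues of $\theta\Sigma_TH$ are less than $1$, and $S$ exists on $[0,T]$.
\end{condition}

For $u\in\cU$ we introduce the risk-sensitive filter
\begin{equation}\label{z}
dz=(Az+bu)\,dt+K\big(d\nu-\beta(z-\hat x)\,dt\big),\qquad z_0=x_0,
\end{equation}
the processes
\begin{equation}\label{vh}
v:=u+b^\top Sz,\qquad h:=\beta(z-\hat x)+\theta K^\top Sz,
\end{equation}
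and the constant
\[
C_0:=\frac12\int_0^T\big(\tr(Q\Sigma)+\tr(K^\top SK)\big)dt-\frac1{2\theta}\log\det(\Id-\theta\Sigma_TH).
\]
The {\it Riccati control} $u^\star$ is defined by $v=0$. It is the classical optimal control for $G=0$.

The means $m,\bar z,\bar v,\bar h$ of $x,z,v,h$ depend only on $x_0$ and on $\bar u:=E[u]$. Indeed, $m$ and $\bar z$ start at $x_0$ and solve
\[
\dot m=am+b\bar u,\qquad \dot{\bar z}=A\bar z+b\bar u-K\beta(\bar z-m).
\]
Hence $V=\inf_{\bar u\in L^2}\{I(\bar u)+G(m)\}$, where
\[
I(\bar u):=\inf\{\cR(u):\ u\in\cU,\ E[u]=\bar u\}.
\]
We define the following quadratic forms in $(x_0,\bar u)$:
\begin{align}
\Gamma_t&:=\frac12x_0^\top S_0x_0+\frac12\int_0^t\Big(|\bar v|^2-\frac1\theta|\bar h|^2\Big)ds\label{G1}\\
&\phantom{:}=\frac12\int_0^t\Big(|\bar u|^2+\bar z^\top Q\bar z-\frac1\theta|\beta(\bar z-m)|^2\Big)ds+\frac12\bar z_t^\top S_t\bar z_t.\label{G2}
\end{align}
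The equality follows by differentiating $\bar z^\top S\bar z$ and using (\ref{riccati}). We set
\[
\Gamma(\bar u):=\max_{0\le t\le T}\Gamma_t.
\]
The number $\Gamma_t$ is the cost of the following scenario. Up to time $t$ the innovation vanishes and the controller follows the plan $\bar u$. After $t$ the noise takes its worst course and the controller reverts to the Riccati feedback.

\begin{theorem}[Cost of a prescribed mean]\label{main}
Let Assumption \ref{A} hold. For every $x_0$ and every $\bar u\in L^2$,
\begin{equation}\label{sandwich}
\Gamma(\bar u)\ \le\ I(\bar u)\ \le\ \Gamma(\bar u)+C_0+\frac1\theta\|\bar h\|.
\end{equation}
The upper bound is satisfied by an explicit affine control with mean $\bar u$.
\end{theorem}

Let
\[
V_\infty:=\inf_{\bar u\in L^2}\ \max_{0\le t\le T}\{\Gamma_t+G(m)\},
\]
which is homogeneous of degree two in $(x_0,\mu)$. Let $F(\bar u)$ denote $\Gamma(\bar u)+G(m)$ computed with $x_0=0$ and $\mu=0$.

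\begin{corollary}\label{cor}
Let Assumption \ref{A} hold.
\begin{itemize}
\item[(a)] If $F$ takes a negative value, then $V=-\infty$ for all $(x_0,\mu)$. For $x_0=0$ and $\mu=0$, the value is finite if and only if $F\ge0$.
\item[(b)] Suppose that $F(\bar u)>0$ for all $\bar u\ne0$, which is the case under (\ref{standard}). Then an optimal control exists in $\cU$, and there is a constant $C$, independent of $(x_0,\mu)$, such that
\[
0\le V-V_\infty\le C_0+C(|x_0|+|\mu|).
\]
\end{itemize}
\end{corollary}

\begin{theorem}[NP-hardness]\label{hard}
Consider scalar models with $\theta=1$ and $a=\beta=H=\bar H=\mu=0$ which satisfy Assumption \ref{A} and (\ref{standard}). Let $b,\sigma,\alpha,Q$ be piecewise constant with values in $\{0,1\}$, and let $\bar Q$ be piecewise constant with $-Q\le\bar Q\le0$. The breakpoints, $T$, $x_0$ and the values of $\bar Q$ are rational numbers given in binary. Then it is NP-hard to compute $V$ within an additive error $1$. The same holds for the infimum of $J$ over affine controls.
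\end{theorem}

In these models the controller observes one of the two noises that drive the state, and does not observe the other.

\begin{remark}\label{three}
The proof shows that $V_\infty$ is already hard to compute, and it uses all three features of the model. Without the mean field, or for a risk-neutral cost, Riccati equations give the value. For a scalar state which is completely observed ($\sigma=0$), and $\mu=0$, the number $V_\infty$ is the value of a convex program.

Indeed, in that case $\Sigma=0$ and $\bar z=m$. By (\ref{G2}), each $\Gamma_t+G$ is then linear in $(y,j,e)=(m^2,m\bar u,\bar u^2)$. These functions satisfy the convex constraints
\[
\dot y=2ay+2bj,\qquad y_0=x_0^2,\qquad y,e\ge0,\qquad j^2\le ye,\qquad e\in L^1.
\]
Conversely, given such a triple, take $m=\pm\sqrt y$ with $m_0=x_0$, and $\bar u=1_{\{y>0\}}j/m$. Then $\bar u^2\le e$. Differentiating $\sqrt{y+\delta}$ and letting $\delta\downarrow0$ gives $\dot m=am+b\bar u$.
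\end{remark}

Theorem \ref{main} is precise for large means. To describe small means, take $x_0=0$, write
\[
\cE_t(\eta):=\exp\Big(\int_0^t\eta\cdot d\nu-\frac12\int_0^t|\eta|^2ds\Big),
\]
and let $h^\star$ be the process $h$ associated with $u^\star$. Since $h^\star$ is Gaussian with bounded variance, $L_t:=\cE_t(h^\star)$ is a martingale. By Lemma \ref{rep} below, it is the density on $\cG_t$ of the tilted measure $d\PP^\theta\propto e^{\theta\Psi(u^\star)}d\PP$ used in \cite{DT}. We set
\[
\chi_t:=E[1/L_t],
\]
so that $\chi_t-1$ is the $\chi^2$-divergence of $\PP$ from $\PP^\theta$ on $\cG_t$.

\begin{theorem}[Cost of a small mean]\label{local}
Let Assumption \ref{A} hold and let $x_0=0$. There is $c_1>0$ such that $I(\bar u)\ge C_0+c_1\|\bar u\|^2$ for all $\bar u$. Moreover,
\[
I(\bar u)=C_0+\frac12\int_0^T\frac{|\bar v_t|^2}{\chi_t}\,dt+O(\|\bar u\|^3)\qquad\text{as }\|\bar u\|\to0.
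\]
\end{theorem}

\begin{remark}
The controls constructed for the upper bounds are given by finite systems of SDEs driven by $d\nu=dY-\beta\hat x\,dt$, with locally Lipschitz coefficients. They are therefore also adapted to their own observation $Y$, and all our statements about values remain true if this is required in addition. Existence of an optimal control is asserted only in $\cU$.
\end{remark}

\section{Proof of the main results}\label{sec:proof}

\subsection{An intermediate representation of the cost}

Set $\hat\Psi(u):=\theta^{-1}\log E[e^{\theta\Psi(u)}|\cG_T]$. Then $\hat\Psi(u)\ge\frac12\|u\|^2$ and $\cR(u)=\theta^{-1}\log Ee^{\theta\hat\Psi(u)}$. We recall the computation of $\hat\Psi$, in the form needed for correlated noises.

\begin{lemma}\label{rep}
For every $u\in\cU$,
\begin{equation}\label{repr}
\hat\Psi(u)=\Gamma_0+C_0+\frac12\|v\|^2+\frac1\theta\log\cE_T(h).
\end{equation}
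\end{lemma}

\begin{proof}
Write $x=\xi+y$, where $d\xi=c\xi\,dt+\sigma\,dW$, $\xi_0=0$, and $dy=(cy+bu)\,dt+\alpha\,dY$. The processes $Y$ and $y$ are $\GG$-adapted, and $\GG$ is generated by $Y-\int\beta y\,dt=\int\beta\xi\,dt+\widetilde W$. Let $E_\xi$ denote integration with respect to the law of $\xi$, with $Y$ and $y$ frozen. By Bayes' formula, the conditional law of $\xi$ given $\cG_T$ has a density proportional to $\exp(\int\beta x\cdot dY-\frac12\|\beta x\|^2)$ with respect to that law.

Put $M:=\beta^\top\beta-\theta Q$, and let $\mathcal N(\zeta,\Sigma)$ denote a Gaussian law. For a smooth path $\eta$ and $\varphi\ge0$, the Gaussian Feynman--Kac formula reads
\[
E_\xi\Big[\varphi(\xi_T)e^{\int\xi\cdot d\eta-\frac12\int\xi^\top M\xi\,dt}\Big]
=e^{\int\zeta\cdot d\eta-\frac12\int(\zeta^\top M\zeta+\tr(M\Sigma))dt}\int\varphi\,d\mathcal N(\zeta_T,\Sigma_T),
\]
where $d\zeta=(c-\Sigma M)\zeta\,dt+\Sigma\,d\eta$ and $\zeta_0=0$. By smooth approximation it extends to continuous semimartingales $\eta$, with a Stratonovich integral on the right. Take $d\eta=\beta^\top dY-My\,dt$. Then $y+\zeta=z$, and the It\^o correction is $\frac12\int\tr(\beta^\top\beta\Sigma)\,dt$. We obtain
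\[
E_\xi\Big[\varphi(x_T)e^{\int\beta x\cdot dY-\frac12\int x^\top Mx\,dt}\Big]
=e^{\int\beta z\cdot dY-\frac12\int(z^\top Mz-\theta\tr(Q\Sigma))dt}\int\varphi\,d\mathcal N(z_T,\Sigma_T).
\]
Choose $\varphi(x)=e^{\theta x^\top Hx/2}$, and divide by the same identity for $\theta=0$, in which $z$ becomes $\hat x$. With $\Delta:=\beta(z-\hat x)$, this gives
\begin{align*}
\theta\hat\Psi(u)={}&\frac\theta2\int_0^T\big(|u|^2+z^\top Qz+\tr(Q\Sigma)\big)dt+\frac\theta2z_T^\top S_Tz_T\\
&-\frac12\log\det(\Id-\theta\Sigma_TH)+\log\cE_T(\Delta).
\end{align*}
Let $k:=\theta K^\top Sz$. By It\^o's formula, (\ref{riccati}) and (\ref{z}),
\[
\frac\theta2\Big[d(z^\top Sz)+(|u|^2+z^\top Qz)dt\Big]
=\frac\theta2\big(|v|^2+\tr(K^\top SK)\big)dt+k\cdot d\nu-\Big(k\cdot\Delta+\frac{|k|^2}2\Big)dt.
\]
Since $h=\Delta+k$, (\ref{repr}) follows.
\end{proof}

Substituting $u=v-b^\top Sz$ in (\ref{kalman}) and (\ref{z}) shows that $u\mapsto v$ is a bijection of $\cU$. It also shows that
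\[
h=h[x_0,v,\nu]
\]
is a linear and causal function of its three arguments. In particular $\bar h=h[x_0,\bar v,0]$. For $x_0=0$, the map $\bar u\mapsto\bar v$ is a linear isomorphism of $L^2$. We write $\cK w:=h[0,w,0]$.

\begin{lemma}\label{tools}
\begin{itemize}
\item[(a)] For every $w\in\cU$,
\[
C_0+\frac12E\Big[\|w\|^2-\frac1\theta\|h[0,w,\nu]\|^2\Big]\ge0.
\]
\item[(b)] We have $2\Gamma_T\ge\|\bar u\|^2+\int_0^Tm^\top Qm\,dt+m_T^\top Hm_T$. Moreover, there is $c_0>0$ such that $\|w\|^2-\theta^{-1}\|\cK w\|^2\ge c_0\|w\|^2$ for all $w\in L^2$.
\item[(c)] Let $\eta$ be $\GG$-progressive. Suppose that $\QQ:=\cE_T(\eta)\PP$ is a probability measure and that $E^\QQ\|\eta\|^2<\infty$. If $\cR(u)<\infty$, then $v$ and $h$ are square-integrable under $\QQ$, and
\begin{equation}\label{gibbs}
\cR(u)\ge\Gamma_0+C_0+\frac12E^\QQ\Big[\|v\|^2-\frac1\theta\|h-\eta\|^2\Big].
\end{equation}
\end{itemize}
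\end{lemma}

\begin{proof}
(a) By (\ref{repr}), the left side is $E\hat\Psi$ for $x_0=0$ and $v=w$.

(b) Use the deterministic control $\rho\bar u$ and the initial state $\rho x_0$. By (\ref{repr}), $E\hat\Psi=\rho^2\Gamma_T+O(1)$. By Jensen's inequality, $E\hat\Psi\ge E\Psi$. Dividing by $\rho^2$ and letting $\rho\to\infty$ proves the first claim. The second is its case $x_0=0$, $\bar v=w$.

(c) The relative entropy of $\QQ$ with respect to $\PP$ is $\frac12E^\QQ\|\eta\|^2$. Hence, by Jensen's inequality,
\[
\cR(u)\ge E^\QQ\hat\Psi(u)-\frac1{2\theta}E^\QQ\|\eta\|^2.
\]
Since $\hat\Psi(u)\ge\frac12\|u\|^2$, the control $u$ is square-integrable under $\QQ$, and so are $v$ and $h$. Insert (\ref{repr}), and note that $E^\QQ\int h\cdot d\nu=E^\QQ\langle h,\eta\rangle$.
\end{proof}

\subsection{The cost of a prescribed mean}

\begin{proof}[Proof of Theorem \ref{main}]
{\it Lower bound.} Let $E[u]=\bar u$ and $\cR(u)<\infty$. Fix $t\in[0,T]$ and put $v^t:=1_{[0,t]}\bar v$. Let $\eta$ be the deterministic function which vanishes on $[0,t]$ and satisfies
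\[
\eta=h\Big[x_0,v^t,\int_0^\cdot\eta\,ds\Big]\quad\text{on }(t,T].
\]
It is found by solving a linear ODE: after time $t$, set $v=0$ and replace $d\nu$ by $h\,ds$ in the two filters.

Let $\QQ=\cE_T(\eta)\PP$. Then $\nu':=\nu-\int\eta\,ds$ is a $\QQ$-Brownian motion which generates $\GG$. Set $w:=v-v^t$ and $h':=h[0,w,\nu']$. By linearity and causality,
\[
v=1_{[0,t]}\bar v+w,\qquad h-\eta=1_{[0,t]}\bar h+h'.
\]
Since $\QQ=\PP$ on $\cG_t$, both $w$ and $h'$ are centered under $\QQ$ on $[0,t]$. The cross terms in (\ref{gibbs}) therefore vanish, and
\[
\cR(u)\ge\Gamma_t+C_0+\frac12E^\QQ\Big[\|w\|^2-\frac1\theta\|h'\|^2\Big]\ge\Gamma_t.
\]
The last step is Lemma \ref{tools}(a), applied to $(\QQ,\nu')$.

\medskip
{\it Upper bound.} If $\bar h=0$, take $v=\bar v$. Since $E\,\cE_T(h)\le1$, (\ref{repr}) gives $\cR(u)\le\Gamma_T+C_0$. Otherwise, let $\delta>0$ and
\[
p_t:=2\theta\big(\Gamma(\bar u)+\delta-\Gamma_t\big)\ge2\theta\delta,\qquad\text{so that}\quad\dot p=|\bar h|^2-\theta|\bar v|^2.
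\]
We multiply the planned deviation $\bar v$ by a scalar process $r$:
\begin{equation}\label{control}
u=-b^\top Sz+r\bar v,\qquad dr=-\frac{\bar h}{p}\cdot\big(d\nu-(h-r\bar h)\,dt\big),\qquad r_0=1.
\end{equation}
Together with (\ref{kalman}) and (\ref{z}), this is a linear SDE for $(\hat x,z,r)$ with deterministic coefficients and additive noise. Hence $u$ is admissible and affine. The linear ODE for the mean of $(\hat x,z,r)$ is solved by $(m,\bar z,1)$, because $h-r\bar h$ vanishes at that point. By uniqueness, $E[u]=\bar u$.

Put $h^\circ:=h-r\bar h$. It\^o's formula gives
\[
d\Big(\frac{pr^2}2\Big)=\frac{r^2}2\big(|\bar h|^2-\theta|\bar v|^2\big)dt-r\bar h\cdot(d\nu-h^\circ dt)+\frac{|\bar h|^2}{2p}\,dt.
\]
Since $v=r\bar v$ and $h=h^\circ+r\bar h$, it follows that
\[
\frac\theta2\|v\|^2+\log\cE_T(h)+\frac{p_Tr_T^2}2=\frac{p_0}2+\log\cE_T(h^\circ)+\int_0^T\frac{|\bar h|^2}{2p}\,dt.
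\]
We drop the nonnegative term $p_Tr_T^2/2$, and use (\ref{repr}) and $E\,\cE_T(h^\circ)\le1$. This yields
\[
\cR(u)\le\Gamma(\bar u)+C_0+\delta+\frac{\|\bar h\|^2}{4\theta^2\delta}.
\]
The choice $\delta=\|\bar h\|/(2\theta)$ proves (\ref{sandwich}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By (\ref{sandwich}), $V\ge V_\infty$. Also by (\ref{sandwich}), $V\le\rho^2F(\bar u)+O(\rho)$ as $\rho\to\infty$, for each fixed $(x_0,\mu,\bar u)$. This proves (a).

Under (\ref{standard}), Lemma \ref{tools}(b) gives $F(\bar u)\ge\frac12\|\bar u\|^2$. Now suppose only that $F>0$ away from $0$. We claim that $\inf_{\|\bar u\|=1}F>0$. If not, there are unit vectors $\bar u_n\rightharpoonup\bar u$ with $F(\bar u_n)\to0$. The corresponding $m_n,\bar z_n$ converge uniformly, so (\ref{G2}) gives $F(\bar u)\le0$. Hence $\bar u=0$ and $G(m_n)\to0$. But $\Gamma(\bar u_n)\ge\frac12$ by Lemma \ref{tools}(b), a contradiction.

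For general $(x_0,\mu)$ we deduce that, for some $c_2>0$,
\begin{equation}\label{coercive}
\Gamma(\bar u)+G(m)\ge c_2\|\bar u\|^2-C(|x_0|+|\mu|)^2.
\end{equation}
Comparing with $\bar u=0$, we may restrict the infimum defining $V_\infty$ to $\|\bar u\|\le C(|x_0|+|\mu|)$. The bound on $V-V_\infty$ then follows from (\ref{sandwich}).

Along a minimizing sequence for $J$, the means are bounded by (\ref{sandwich}) and (\ref{coercive}). Hence $\cR(u)\ge\frac12E\|u\|^2$ is bounded too, and a subsequence converges weakly in $\cU$. The functional $\cR$ is convex by H\"older's inequality and lower semicontinuous by Fatou's lemma. The map $u\mapsto G(m)$ is weakly sequentially continuous. The limit is therefore optimal.
\end{proof}

\subsection{Reduction from the partition problem}

We prove Theorem \ref{hard}. Given positive integers $w_1,\dots,w_n$ with $n\ge2$, it is NP-complete to decide whether $\sum_i\varsigma_iw_i=0$ for some signs $\varsigma_i=\pm1$ \cite{Karp}. In the model below, the maximum over time forces $n$ values of the mean to be close to $\pm1$. The unobserved noise then penalizes the square of their weighted sum.

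\medskip
{\it Step 1: the model.} Set
\[
w:=\sum_iw_i,\qquad q_i:=\frac{w_i}w,\qquad r_i:=\sum_{j\ge i}q_j,
\]
and
\[
N:=100w,\qquad\lambda:=N^{-4},\qquad\eps:=N^{-8},\qquad B:=N^{14}.
\]
Note that $n\le w$, $r_1=1$ and $r_i\ge q_i\ge1/w$. Put $\lambda_i:=\lambda$ for $1\le i<n$, $\lambda_n:=\frac12$ and $\lambda_0:=\frac12-(n-1)\lambda$, so that $\sum_{i=0}^n\lambda_i=1$. Let
\[
\omega_i:=\lambda_i\frac{r_i}{q_i}+\sum_{j>i}\lambda_j\in(0,1),\qquad1\le i\le n.
\]

The time axis begins with an interval of length $\eps$ on which $\sigma=1$, followed by an interval of length $B$ on which $\alpha=1$. Then come, for $i=1,\dots,n$,
\begin{itemize}
\item a {\it control interval} of length $B$, on which $b=1$, ending at a time $t_i$;
\item a {\it noise interval} of length $\tau_i$, on which $\alpha=1$;
\item a {\it cost interval} of length $q_i$, on which $Q=1$ and $\bar Q=-\omega_i$.
\end{itemize}
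On each interval, the coefficients not mentioned vanish. We take $\tau_n=0$ and now choose the other $\tau_i$.

Equations (\ref{riccati}) become
\[
\dot\Sigma=\sigma^2+Q\Sigma^2,\qquad-\dot S=Q(1+2\Sigma S)-(b^2-\alpha^2)S^2,\qquad S_T=0.
\]
On the $i$-th cost interval $\Sigma$ grows from $\Sigma_i$ to $\Sigma_{i+1}$, where
\[
\Sigma_i:=\Big(\eps^{-1}-\sum_{j<i}q_j\Big)^{-1}\in[\eps,2\eps].
\]
The function $\Sigma^2S+\Sigma$ is constant on that interval. Hence the initial and final values $S_i^-$, $S_i^+$ of $S$ on it satisfy
\[
S_i^-=(\Sigma_{i+1}/\Sigma_i)^2S_i^++q_i\Sigma_{i+1}/\Sigma_i.
\]
Backward in time, $1/S$ increases by $B$ on a control interval and decreases by $\tau_i$ on the $i$-th noise interval. Proceeding backward from $T$, we thus have $0\le S_i^+\le1/B$, and $q_i\le S_i^-\le q_i+3\eps$. For $i<n$ this gives $S_i^-<r_i$, and we take
\[
\tau_i:=1/S_i^--1/r_i\in(0,w].
\]
Then $S(t_i)=r_i$ for $i<n$, $S(0)=1$, and $0\le S\le1$ throughout. Assumption \ref{A} and (\ref{standard}) hold, and $T\le N^{15}$. All the data are rational and can be computed in polynomial time.

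\medskip
{\it Step 2: the minimax problem for $x_0=1$.} By (\ref{G2}), we may assume that $\bar u=0$ outside the control intervals. Write $m_0:=1$, $m_i:=m(t_i)$ and $t_0:=0$. Since $\bar h=\alpha S\bar z$, (\ref{G1}) shows that $\Gamma_t$ is nondecreasing on the control intervals, nonincreasing elsewhere, and constant after $t_n$. Thus
\[
2\Gamma(\bar u)=\hat\gamma:=\max_{0\le i\le n}\gamma_i,\qquad\gamma_i:=2\Gamma_{t_i},\qquad\gamma_n=2\Gamma_T.
\]
Let $s(t):=\int_0^tQm\,dt'$. Since $\sigma^2s=0$, differentiation shows that
\[
\bar z=m+\Sigma s,\qquad\int_0^tQ\bar z^2\,dt'=\int_0^tQm^2\,dt'+\Sigma(t)s(t)^2.
\]
Put $s_i:=\sum_{1\le j\le i}q_jm_j$ and $U_i:=\int_0^{t_i}\bar u^2dt$. Then (\ref{G2}) gives $\gamma_i=g_i+e_i$, where $g_0=1$, $e_0=0$, and
\begin{align*}
g_i&=\sum_{1\le j<i}q_jm_j^2+r_im_i^2&&(1\le i\le n),\\
e_i&=U_i+\Sigma_is_{i-1}^2+r_i\big[(m_i+\Sigma_is_{i-1})^2-m_i^2\big]&&(1\le i<n),\\
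e_n&=U_n+\Sigma_{n+1}s_n^2.
\end{align*}
For given $m_1,\dots,m_n$, all the $U_i$ are least when $\bar u$ is constant on each control interval, which we assume. With $\mathfrak m:=\max_{0\le i\le n}m_i^2$, we then have
\begin{equation}\label{errors}
U_i\le\frac{4n\mathfrak m}B\le N^{-13}\mathfrak m,\qquad|e_i|\le8\eps\mathfrak m,\qquad e_n\ge\eps s_n^2.
\end{equation}
By the choice of $\omega_i$, we have $2G(m)=-\sum_{i\ge1}\lambda_ig_i$. Therefore
\begin{equation}\label{Phi}
\Phi:=2\big(\Gamma(\bar u)+G(m)\big)-\lambda_0=\sum_{i=0}^n\lambda_i(\hat\gamma-\gamma_i)+\lambda\sum_{i=1}^{n-1}e_i+\frac{e_n}2.
\end{equation}

\medskip
{\it Step 3: if a partition exists, then $\Phi\le N^{-11}$ for some $\bar u$.} Let $\sum_i\varsigma_iq_i=0$, and take
\[
m_i=\varsigma_i\sqrt{1-16\eps}\quad(1\le i<n),\qquad m_n=\varsigma_n\sqrt{1+16\eps(1-q_n)/q_n}.
\]
Then $\mathfrak m\le2$, $g_n=1$, and $g_i=1-16\eps$ for $1\le i<n$. By (\ref{errors}), $\gamma_i\le1$ for $i<n$, so $\hat\gamma=1+e_n$. Moreover $|s_n|\le\sum_iq_i|m_i^2-1|\le32\eps$, whence $e_n\le3N^{-13}$. It follows that
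\[
\Phi=e_n+16(n-1)\lambda\eps\le N^{-11}.
\]

\medskip
{\it Step 4: if no partition exists, then $\Phi>N^{-10}$ for every $\bar u$.} Suppose that $\Phi\le N^{-10}$. We have $\hat\gamma\ge1$ and $q_im_i^2\le g_n\le\hat\gamma$. Hence $\mathfrak m\le w\hat\gamma$, and (\ref{errors}) gives
\[
|e_i|\le N^{-7}\hat\gamma,\qquad\lambda\sum_{i=1}^{n-1}|e_i|\le N^{-10}\hat\gamma/100.
\]
The term $i=0$ in (\ref{Phi}) now gives $\lambda_0(\hat\gamma-1)\le N^{-10}(1+\hat\gamma)$, so $\hat\gamma\le2$. Consequently,
\begin{equation}\label{small}
\sum_{i=0}^n\lambda_i(\hat\gamma-\gamma_i)+\frac{e_n}2\le2N^{-10}.
\end{equation}
All terms on the left are nonnegative, and $\lambda_i\ge N^{-4}$. Thus $|g_i-\hat\gamma|\le3N^{-6}$ for every $i$. Since
\[
g_i-g_{i-1}=r_i(m_i^2-m_{i-1}^2)\qquad(1\le i\le n),
\]
we get $|m_i^2-1|\le6nwN^{-6}\le1/(2w)$.

Let $\varsigma_i$ be the sign of $m_i$. As no partition exists, $|\sum_i\varsigma_iq_i|\ge1/w$, and so $|s_n|\ge1/(2w)$. By (\ref{errors}), $e_n\ge\eps/(4w^2)=2500N^{-10}$. This contradicts (\ref{small}).

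\medskip
{\it Step 5: return to the stochastic problem.} Take $x_0=N^{20}$ and scale $\bar u$ by the same factor. If no partition exists, Step 4 and Theorem \ref{main} give
\[
V\ge\tfrac12\lambda_0N^{40}+\tfrac12N^{30}.
\]
Suppose that a partition exists. We have $C_0\le T\le N^{15}$. Before scaling, the mean of Step 3 satisfies $|\bar z|\le2$, so that $\|\bar h\|\le2\sqrt T\le N^8$. Theorem \ref{main} then provides an affine control with
\[
J(u)\le\tfrac12\lambda_0N^{40}+\tfrac12N^{29}+N^{15}+N^{28}\le\tfrac12\lambda_0N^{40}+N^{29}.
\]
The two bounds differ by more than $2$. An approximation within $1$ of either infimum therefore decides the partition problem. This finishes the proof of Theorem \ref{hard}. \qed

\subsection{The cost of a small mean}

\begin{proof}[Proof of Theorem \ref{local}]
Here $x_0=0$, so $\Gamma_0=0$ and $h=h^\star+\cK v$. By (\ref{repr}),
\[
L_T=e^{\theta(\hat\Psi(u^\star)-C_0)}\ge e^{-\theta C_0}.
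\]
Hence $L_t\ge e^{-\theta C_0}$ and $1\le\chi_t\le e^{\theta C_0}$ for all $t$. Write $E^\theta$ for the expectation under $\PP^\theta$. Under this measure the filters of $u^\star$ still solve a linear SDE, so $\|h^\star\|$ has moments of all orders. Parts (b) and (c) of Lemma \ref{tools}, with $\eta=h^\star$, give
\[
\cR(u)\ge C_0+\frac{c_0}2E^\theta\|v\|^2\ge C_0+\frac{c_0}2e^{-\theta C_0}\|\bar v\|^2.
\]
This proves the first assertion.

Now let $\eps:=\|\bar u\|\le1$, and define
\[
v^\circ_t:=\frac{\bar v_t}{\chi_tL_t},\qquad k:=\cK v^\circ,\qquad\eta:=h^\star+k.
\]
Since $E[v^\circ]=\bar v$, the corresponding control $u^\circ$ has mean $\bar u$. Moreover $\|v^\circ\|+\|k\|\le C\eps$ almost surely. With the $\PP^\theta$-Brownian motion $\nu^\theta:=\nu-\int h^\star dt$, set
\[
D:=\exp\Big(\int_0^Tk\cdot d\nu^\theta-\frac12\|k\|^2\Big).
\]
By Novikov's criterion, $\QQ:=D\,\PP^\theta=\cE_T(\eta)\PP$ is a probability measure on $\cG_T$. Also $E^\QQ\|\eta\|^2<\infty$, because $D\in L^2(\PP^\theta)$. We have
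\[
E^\QQ(1-D^{-1})^2=E^\theta[D^{-1}]-1\le C\eps^2.
\]
Hence, for every $\cG_T$-measurable $X\in L^2(\QQ)$,
\begin{equation}\label{compare}
|E^\QQ X-E^\theta X|\le C\eps\,(E^\QQ X^2)^{1/2}.
\end{equation}
In particular,
\[
E^\QQ\|v^\circ\|^2=E^\theta\|v^\circ\|^2+O(\eps^3)=\int_0^T\frac{|\bar v|^2}\chi\,dt+O(\eps^3).
\]
The upper bound follows, since (\ref{repr}) gives
\[
\cR(u^\circ)=C_0+\frac1\theta\log E^\QQ e^{\theta\|v^\circ\|^2/2}=C_0+\frac12E^\QQ\|v^\circ\|^2+O(\eps^4).
\]

For the lower bound, let $E[u]=\bar u$ and $\cR(u)<\infty$, and put $w:=v-v^\circ$. Then $h-\eta=\cK w$, so Lemma \ref{tools} gives
\[
\cR(u)\ge C_0+\frac12E^\QQ\|v^\circ\|^2+E^\QQ\langle v^\circ,w\rangle+\frac{c_0}2E^\QQ\|w\|^2.
\]
We have $E^\theta\langle v^\circ,w\rangle=\int_0^T\chi^{-1}\bar v\cdot E[w]\,dt=0$. By (\ref{compare}),
\[
|E^\QQ\langle v^\circ,w\rangle|\le C\eps^2(E^\QQ\|w\|^2)^{1/2}.
\]
The last two terms of the lower bound therefore add up to at least $-C\eps^4$.
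\end{proof}

\section{Illustrative example: the scalar model with a terminal cost}\label{sec:example}

Consider (\ref{state}) in dimension one, with constant coefficients, $b\ne0$ and $x_0=0$. The cost is
\[
J(u)=\frac1\theta\log E\exp\Big(\theta\Big[\frac12\int_0^Tu^2dt+\frac12x_T^2-\frac\kappa2(E[x_T])^2+\mu E[x_T]\Big]\Big).
\]
For $\kappa=0$ this is the example of \cite{DT}, started at the origin. For $\kappa=1$ and $\mu=0$, its risk-neutral version is the strictly convex problem of minimizing $\frac12E\|u\|^2+\frac12\mathrm{var}(x_T)$.

Here $\Sigma=\Pi$, $z=\hat x$ and $K=\alpha+\beta\Pi$. We assume that
\begin{equation}\label{exA}
\theta\Pi_T<1,\qquad\theta K_t^2\le b^2\quad\text{on }[0,T].
\end{equation}
Then Assumption \ref{A} holds, with
\begin{equation}\label{exS}
\frac1{S_t}=e^{-2a(T-t)}(1-\theta\Pi_T)+\int_t^Te^{-2a(s-t)}(b^2-\theta K_s^2)\,ds.
\end{equation}
Set $g:=b^2\int_0^Te^{2at}dt$ and $\phi_t:=b\exp\int_t^T(a-b^2S_s)\,ds$, and define
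\[
\kappa_\infty:=\frac1g+\frac1{1-\theta\Pi_T},\qquad\kappa_0:=\Big(\int_0^T\chi_t\phi_t^2\,dt\Big)^{-1}.
\]

\begin{proposition}\label{example}
Let (\ref{exA}) hold.
\begin{itemize}
\item[(a)] For $\mu=0$, the value is finite if and only if $\kappa\le\kappa_\infty$. For $\kappa<\kappa_\infty$ and any $\mu$, an optimal control exists, and
\[
V=-\frac{\mu^2}{2(\kappa_\infty-\kappa)}+O(|\mu|)\qquad\text{as }|\mu|\to\infty.
\]
\item[(b)] For $\kappa=0$, the optimal control is unique, and $V=C_0-\mu^2/(2\kappa_0)+O(|\mu|^3)$ as $\mu\to0$. If $\mu\ne0$ and $K\not\equiv0$, this control is not affine.
\item[(c)] Let $\mu=0$ and $\kappa_0<\kappa<\kappa_\infty$. Then there are at least two optimal controls. Every optimal control has $E[x_T]\ne0$, and none is affine.
\item[(d)] Suppose that $a>0$, $\sigma\beta\ne0$, $\theta\sup_{t\ge0}\Pi_t<1$ and $\theta\sup_{t\ge0}K_t^2<b^2$. Then $\kappa_0$ tends to $0$ exponentially fast as $T\to\infty$. Hence, for $\mu=0$ and each fixed $\kappa\in(0,1]$, part (c) applies for all large $T$.
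\end{itemize}
\end{proposition}

\begin{proof}
(a) By (\ref{G2}), $2\Gamma_t=\int_0^t\bar u^2ds+S_tm_t^2$. The Cauchy--Schwarz inequality gives $\|\bar u\|^2\ge m_T^2/g$, so $2\Gamma(\bar u)\ge2\Gamma_T\ge\kappa_\infty m_T^2$.

For $y\in\mathbb R$, take $\bar u_t=ybe^{a(T-t)}/g$. Then $m_T=y$ and $e^{a(T-t)}|m_t|\le|y|$. By (\ref{exS}), $S_t\le e^{2a(T-t)}S_T$. Hence $2\Gamma_t\le2\Gamma_T=\kappa_\infty y^2$ for all $t$, and
\[
\min\{\Gamma(\bar u):m_T=y\}=\tfrac12\kappa_\infty y^2.
\]
Also $F(\bar u)\ge\frac12\|\bar u\|^2$ when $m_T=0$. Now apply Corollary \ref{cor}.

\medskip
(b) Uniqueness follows from strict convexity. Since $m_T=\langle\phi,\bar v\rangle$, we have $V=\inf\{I(\bar u)+\mu\langle\phi,\bar v\rangle\}$. By the first assertion of Theorem \ref{local}, only $\|\bar u\|=O(|\mu|)$ matters. The second assertion gives the expansion, the quadratic part being minimized at $\bar v=-\mu\chi\phi$.

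We next use two standard facts on a Gaussian vector $\Xi$ in a Hilbert space, with mean $\bar\Xi$ and covariance operator $\mathcal C$. First, $Ee^{\theta|\Xi|^2/2}$ is finite if and only if $\theta\|\mathcal C\|<1$. Second, in that case,
\begin{equation}\label{gauss}
\log Ee^{\theta|\Xi|^2/2}=\log Ee^{\theta|\Xi-\bar\Xi|^2/2}+\frac\theta2\,\bar\Xi\cdot(\Id-\theta\mathcal C)^{-1}\bar\Xi.
\end{equation}

Suppose that the optimal control $u$ is affine. Up to an additive constant, $\hat\Psi(u)=\frac12|\Xi|^2$, where $\Xi:=(u,S_T^{1/2}\hat x_T)$ is Gaussian. Thus $e^{\theta\hat\Psi(u)}$ has a moment of order greater than one, and $J$ can be differentiated in bounded adapted directions. The process $\nu$ is Gaussian under $d\PP'\propto e^{\theta\hat\Psi(u)}d\PP$, and the density process $L'$ of $\PP'$ is bounded away from zero. The first-order condition reads
\[
u_t+be^{a(T-t)}S_TE'[\hat x_T|\cG_t]=-\mu be^{a(T-t)}/L'_t\qquad\text{for a.e. }t.
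\]
The left side is Gaussian under $\PP'$ and the right side is bounded, so both are deterministic. If $\mu\neq0$, then $L'_t=1$ for a.e. $t$, and $L'_T=1$ by continuity. Thus $|\Xi|$ is constant, which forces the Gaussian vector $\Xi$ to be deterministic. But for deterministic $u$, the variance of $\hat x_T$ is $\int_0^Te^{2a(T-t)}K_t^2dt>0$, a contradiction.

\medskip
(c) Take $\bar v=\eps\chi\phi$, so that $m_T=\eps/\kappa_0$. By Theorem \ref{local},
\[
V\le C_0+\frac{\kappa_0-\kappa}{2\kappa_0^2}\,\eps^2+O(\eps^3)<C_0
\]
for small $\eps>0$. An optimal control exists by (a). Since $\cR\ge C_0$, it has $m_T\ne0$. Writing it as a functional $u(\nu)$, we see that $-u(-\nu)$ has the same cost and the opposite mean.

Now let $u$ be affine with finite cost. By (\ref{gauss}), there is a number $j$ such that
\[
J\big(\rho\bar u+(u-\bar u)\big)=\cR(u-\bar u)+\rho^2j\qquad\text{for all }\rho\in\mathbb R.
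\]
Since $V$ is finite, $j\ge0$. Hence $J(u)\ge\cR(u-\bar u)\ge C_0>V$.

\medskip
(d) As $t\to\infty$, $K_t$ converges to a limit $K_\infty$ with $a-\beta K_\infty=-\sqrt{c^2+\beta^2\sigma^2}$. Since $a>0$, $K_\infty\ne0$. By (\ref{exS}), $S$ lies between two positive constants independent of $T$. Under $u^\star$,
\[
d\hat x=(a-b^2S)\hat x\,dt+K\,d\nu,\qquad h^\star=\theta KS\hat x.
\]
The noise on $[t-1,t]$ alone shows that $E|h_t^\star|^2\ge c_3>0$ for $t_*\le t\le T$, with $c_3$ and $t_*$ independent of $T$. By Jensen's inequality,
\[
\log\chi_t\ge-E\log L_t=\frac12\int_0^tE|h_s^\star|^2ds\ge\frac{c_3}2(t-t_*).
\]
Moreover $\phi^2$ is bounded away from zero on $[T-1,T]$, uniformly in $T$. Hence $\kappa_0\le Ce^{-c_3T/2}$. Finally, $\kappa_\infty>1$.
\end{proof}

The risk-neutral threshold for finiteness is $1/g+1$. Under (\ref{exA}), risk aversion therefore moves this threshold only through the filtering error $\Pi_T$. In case (c), the Riccati control $u^\star$ has mean zero and is a stationary point of $J$, but it is not optimal.

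\end{document}
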